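# A Short Regret Proof for Conservative Dose Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bound for the conservative dose allocation algorithm of [1], with its misprints corrected as in [2]. Outcomes are Bernoulli, and the toxicity parameter lies in a compact interval and satisfies an inverse Hölder condition. One random series controls the toxicity estimate and all the efficacy indices. It gives an explicit bound at every horizon. It also gives the inequality of [1], with its exact constants, beyond a horizon that depends on the instance but not on the confidence level. An example shows that this inequality is false without such a restriction.

## I. Model Description

A trial offers $K\ge2$ doses $d_1<\dots<d_K$ to $n$ patients. Patient $t$ receives dose $I(t)$ and returns an efficacy outcome $X_t$ and a toxicity outcome $Y_t$. Each dose $k$ has its own i.i.d. sequence of outcome pairs, independent of those of the other doses, with Bernoulli marginals of means $q_k$ and $p_k$. We write $\hat q_{k,s}$ and $\hat p_{k,s}$ for the averages of its first $s$ outcomes. The efficacies $q_k\in[0,1]$ are arbitrary. The toxicities follow the model of [3]:

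$$p_k=p_k(a^*),\qquad p_k(a)=\Big(\frac{\tanh d_k+1}{2}\Big)^a .$$

The unknown $a^*$ lies in a known compact interval $\mathcal A\subset(0,\infty)$. Note that $p_k(a)$ increases with $k$ and decreases with $a$.

**Assumption 1.** *There are $\bar C_1>0$ and $\gamma_1\ge1$ such that $|a-a'|\le\bar C_1|p_k(a)-p_k(a')|^{1/\gamma_1}$ for all $k$ and all $a,a'\in\mathcal A$.*

This follows from the first half of Assumption 1 in [1] by taking the largest constants over the doses. We do not need the second half.

Let $\mathrm{kl}(x,z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}\in[0,\infty]$. We use two standard properties of this divergence.

**Proposition 2.** *If $x,z\in[0,1]$ and $y$ lies between them, then*

$$\mathrm{kl}(x,z)\ge \mathrm{kl}(x,y)+\mathrm{kl}(y,z),\qquad \mathrm{kl}(y,z)\ge2(z-y)^2. \tag{1}$$

*Proof.* By symmetry, assume $x\le y\le z$. Split the integral $\mathrm{kl}(x,z)=\int_x^z\frac{u-x}{u(1-u)}\,du$ at $y$, and use $u-x\ge u-y$ and $u(1-u)\le\frac14$. □

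### A. Conservative Model

*1) Problem Formulation:* Fix a threshold $\theta\in(0,1)$ and a confidence parameter $\delta\in(0,1)$. Dose $k$ is *safe* if $p_k\le\theta$, and there are $M\ge1$ safe doses. Let $k^*$ be a safe dose of greatest efficacy $q^*$, and put $g_k=q^*-q_k$. The regret is

$$R(n)=\mathbb E\sum_{t=1}^n g_{I(t)} .$$

We assume $\Delta_q:=\max_kg_k>0$, since otherwise $R(n)\le0$.

Fix $0<\epsilon<\Delta$ such that $p_k^{-1}(\theta)\ge a^*+\Delta$ for every unsafe $k$, and set

$$t_1=\frac12\Big(\frac{\bar C_1K}{\Delta-\epsilon}\Big)^{2\gamma_1}\log\frac{2K}{\delta},\qquad \Lambda=\sum_{k\text{ safe},\ g_k>0}\frac{g_k}{\mathrm{kl}(q_k,q^*)} .$$

The main result of [1] is its Theorem 5. Its statement is left blank there, but displays (12)–(15) of its proof assert that

$$R(n)\le\Lambda\log n+n\delta\Delta_q+t_1+\frac{K-M}{2\epsilon^2}. \tag{2}$$

This does not hold for all instances and all $n$ (Proposition 6). Theorem 4 gives a bound for all $n$, and a stronger form of (2) for all $n\ge n_0$.

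The argument in [1] uses two toxicity lemmas and then inserts the KL-UCB regret rate without proof. Those lemmas apply Hoeffding's inequality to adaptively chosen sample sizes and to a nonlinear estimator, and neither use is justified there. The KL-UCB analyses in [4], [5] rest on a self-normalized deviation inequality and use a larger exploration term. The shortest analysis we know that adapts to the present index is Honda's [6], which has no toxicity constraint. It treats inferior arms by Hoeffding's inequality, and the best arm by a Chernoff bound and an integration by parts.

We take from [6] the split at a level slightly below $q^*$ and the discounted exponential series that controls the best arm. Our simplification is that the same kind of series also controls the inferior doses and the toxicity estimate, and that its mean can be bounded by counting. One expectation thus replaces all these tail estimates. A separate tail bound is needed only to cover a best dose at or near the threshold.

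The counting bound is the method of types. It is familiar from PAC-Bayesian theory [7], and a series of the same form appears in [8, Theorem 9]. A random time after which the best index stays high is used in [9, Ch. 10]. The weighted estimator below goes back to [10].

*2) Algorithm Description:* Let $f(t)=\log t+\log\log t$ for $t\ge3$ and $f(t)=0$ for $t<3$. Let

$$\alpha(t)=\bar C_1K\Big(\frac{\log(2K/\delta)}{2t}\Big)^{1/(2\gamma_1)},$$

so that $\alpha(t)<\Delta-\epsilon$ for $t>t_1$. In round $t$, the symbols $N_k,\hat q_k,\hat p_k$ denote the count and averages of dose $k$ over the first $t-1$ patients.

**Algorithm 1.** Give each dose once. Then, in each round $t>K$:

1. Compute $\hat a_k=\arg\min_{a\in\mathcal A}|p_k(a)-\hat p_k|$ and $\hat a=\sum_kw_k\hat a_k$, where $w_k=N_k/(t-1)$.
2. Form the admissible set $\mathcal D_1(t)=\{k:p_k(\hat a+\alpha(t))\le\theta\}$.
3. Give an admissible dose with the largest index $U_k(t)=\max\{y\in[\hat q_k,1]:N_k\,\mathrm{kl}(\hat q_k,y)\le f(t)\}$. If no dose is admissible, give dose 1.

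The manuscript [1] prints $\hat a-\alpha(t)$, although $p_k$ is decreasing. It also prints the exponent $\gamma_1/2$ in $\alpha(t)$, although its proofs use $1/(2\gamma_1)$. On both points, and for the initialization, we follow the published algorithm [2]. The rule for an empty set is ours. Remark 3 treats the printed sign.

*3) Performance Analysis:* For $0<h\le\frac12$ define

$$W=\sum_{k=1}^K\sum_{s\ge1}e^{-2h^2s}\Big(e^{s\,\mathrm{kl}(\hat q_{k,s},\,q_k)}+e^{s\,\mathrm{kl}(\hat p_{k,s},\,p_k)}\Big).$$

**Lemma 3.** *$W\ge K$ and $\mathbb EW\le K/h^4$.*

*Proof.* The terms with $s=1$ give $W\ge2Ke^{-1/2}\ge K$. An average $\hat\mu$ of $s$ i.i.d. Bernoulli($\mu$) variables has at most $s+1\le2s$ possible values $x$, and each satisfies

$$\mathbb P[\hat\mu=x]\,e^{s\,\mathrm{kl}(x,\mu)}=\binom{s}{sx}x^{sx}(1-x)^{s-sx}\le1 .$$

Hence $\mathbb EW\le4K\sum_{s\ge1}se^{-2h^2s}=K/\sinh^2(h^2)\le K/h^4$. □

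**Theorem 4.** *Run Algorithm 1 under Assumption 1. Put $\rho=(\epsilon/\bar C_1)^{\gamma_1}$. Let $n_k=n$ for safe doses and $n_k=\min\{n,t_1\}$ for unsafe doses.*

*1) Let $h>0$ be such that $2h$ is less than $1$, $\rho$ and every positive $g_k$. For all $n$ and $\delta$,*

$$R(n)\le\sum_{k:g_k>0}\frac{g_k\,f(n_k)}{\mathrm{kl}(q_k+h,\,q^*-h)}+\Delta_q\Big(\frac{2K}{h^4}+\frac K{\rho^2}\log\frac K{h^4}+\frac{n\delta}2\Big). \tag{3}$$

*The term $n\delta/2$ can be omitted if $p_{k^*}(a^*-\epsilon)\le\theta$.*

*2) There is an $n_0$, depending on the instance and the fixed constants but not on $\delta$, such that for all $n\ge n_0$ and all $\delta$,*

$$R(n)\le\Lambda\log n+n\delta\Delta_q+t_1/2. \tag{4}$$

*In particular, (2) holds for $n\ge n_0$.*

*Proof.* Call round $t\le n$ *late* if $t>T:=W+K\rho^{-2}\log W$. A late round has $t>W\ge K$ and $t-1\ge K\rho^{-2}\log W$. We first make three deterministic observations about late rounds.

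*Step 1: No unsafe dose is admissible after $t_1$.* Every term of $W$ is at most $W$, so (1) gives $N_k(\hat p_k-p_k)^2\le h^2N_k+\frac12\log W$. Summing over $k$,

$$\sum_kw_k(\hat p_k-p_k)^2\le h^2+\frac{K\log W}{2(t-1)}\le\rho^2 .$$

The point $p_k(\hat a_k)$ is the projection of $\hat p_k$ onto an interval containing $p_k$, so $|p_k(\hat a_k)-p_k|\le|\hat p_k-p_k|$. By Assumption 1 and Jensen's inequality,

$$\big(|\hat a-a^*|/\bar C_1\big)^{\gamma_1}\le\sum_kw_k|\hat p_k-p_k|\le\rho. \tag{5}$$

Thus $|\hat a-a^*|\le\epsilon$. If $t>t_1$, then $\hat a+\alpha(t)<a^*+\Delta$, which excludes every unsafe dose.

*Step 2: $U_{k^*}(t)\ge q^*-h$.* Otherwise, with $s=N_{k^*}$, we have $\hat q_{k^*}<q^*-h$ and $s\,\mathrm{kl}(\hat q_{k^*},q^*-h)>\log t$. By (1), $s\,\mathrm{kl}(\hat q_{k^*},q^*)-2h^2s>\log t$. A term of $W$ then exceeds $t$, contradicting $t>W$.

*Step 3: Inferior doses are seldom preferred to $k^*$.* Suppose $k^*$ is admissible and a dose $k$ with $g_k>0$ is given. Then $t\le n_k$ by Step 1, and $U_k(t)\ge q^*-h$ by Step 2. Put $s=N_k\ge1$. Distinct rounds give distinct pairs $(k,s)$.

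If $\hat q_{k,s}>q_k+h$, the corresponding term of $W$ is at least $1$ by (1). There are at most $W$ such rounds in total. In every other case,

$$s\,\mathrm{kl}(q_k+h,q^*-h)\le s\,\mathrm{kl}(\hat q_{k,s},q^*-h)\le f(n_k).$$

Let $B$ count the late rounds in which $k^*$ is not admissible. We have shown that

$$\sum_{t=1}^ng_{I(t)}\le\sum_{k:g_k>0}\frac{g_k\,f(n_k)}{\mathrm{kl}(q_k+h,q^*-h)}+\Delta_q\,(T+W+B).$$

Lemma 3 and Jensen's inequality give $\mathbb E[T+W]\le2K/h^4+K\rho^{-2}\log(K/h^4)$. If $p_{k^*}(a^*-\epsilon)\le\theta$, then $B=0$ because $\hat a\ge a^*-\epsilon$ in late rounds, and part 1) is proved.

*Step 4: Without that margin, $\mathbb EB\le n\delta/2$.* We use the Hoeffding–Azuma inequality [11, Lemma A.7]: if each of $m$ martingale differences lies, given the past, in an interval of length $1$, their sum exceeds $z>0$ with probability at most $e^{-2z^2/m}$.

Fix $t>K$, and put $m=t-1$ and $L=\log(2K/\delta)$. If $k^*$ is not admissible, then $|\hat a-a^*|>\alpha(t)$. The first inequality in (5) holds for every $t>K$, and $Km\ge t$, so

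$$\max_{\sigma\in\{\pm1\}^K}\sum_{i=1}^m\sigma_{I(i)}(Y_i-p_{I(i)})=\sum_kN_k|\hat p_k-p_k|>mK\sqrt{\frac L{2t}}\ge\sqrt{\frac{KLm}2}.$$

By the usual union bound over sign vectors, this has probability at most $2^Ke^{-KL}=(\delta/K)^K\le\delta/2$. Summing over $t$ completes part 1).

*Proof of part 2).* For large $n$, take $h=(\log n)^{-1/5}$ in (3). The safe doses contribute $(\Lambda+o(1))\log n$. The unsafe doses contribute at most $Cf(t_1)\le t_1/4+C'$, with $C,C'$ independent of $n$ and $\delta$. Writing $S=n\delta\Delta_q+t_1/2$, we obtain, uniformly in $\delta$,

$$R(n)\le\Lambda\log n+S/2+o(\log n).$$

Moreover, $S\ge c_0\log n$ for some $c_0>0$ independent of $\delta$: use the first term of $S$ if $\delta\ge n^{-1/2}$, and the second otherwise. The remainder is therefore at most $S/2$ for large $n$, which gives (4). □

*Remark 1.* For $\delta=1/n$ we have $f(t_1)=O(\log\log n)$, so (3) gives $R(n)\le(\Lambda+o(1))\log n$. This improves on (2), where $t_1$ adds to the coefficient of $\log n$.

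*Remark 2.* The proof also covers the UCB-1 index $\hat q_k+\sqrt{c\log t/N_k}$ for $c\ge\frac12$. In Step 2, an index below $q^*-h$ still forces $s\,\mathrm{kl}(\hat q_{k^*},q^*-h)>\log t$, by (1). The bound in Step 3 becomes $s(g_k-2h)^2\le cf(n_k)$. So Theorem 4 holds with $(y-x)^2/c$ in place of $\mathrm{kl}(x,y)$ in (3) and in $\Lambda$. For $n\ge n_0$ this gives the bound of [2, Theorem 1].

*Remark 3.* Suppose the printed rule $\hat a-\alpha(t)$ is kept and, as in [2], $\Delta\le|p_k^{-1}(\theta)-a^*|$ for every dose. Step 1 then shows that $\mathcal D_1(t)$ is exactly the safe set in late rounds after $t_1$. Hence (3) holds with the sum restricted to safe doses and with $t_1$ in place of $n\delta/2$. Applying it with $\epsilon/2$ frees a fixed fraction of $t_1$, and the argument for part 2) again gives (2) for large $n$.

Step 1 also yields a safety guarantee.

**Theorem 5.** *Run Algorithm 1 under Assumption 1. Let $h=\frac12\min\{1,\rho\}$ and $t_2=\max\{K,\ t_1,\ 1+K\rho^{-2}\log(K/(h^4\delta))\}$. With probability at least $1-\delta$, no unsafe dose is given after round $t_2$, and hence*

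$$\frac1n\sum_{t=1}^np_{I(t)}\le\theta+\frac{t_2}n\qquad\text{for all }n .$$

*Proof.* By Markov's inequality, $W\le K/(h^4\delta)$ with probability at least $1-\delta$. Step 1 needs only $2h\le\rho$, $t>K$ and $t-1\ge K\rho^{-2}\log W$, so on this event it applies to every $t>t_2$. The default dose 1 is safe. □

This gives the conclusion of [1, Theorem 6] with any tolerance $\zeta>0$ once $n\ge t_2/\zeta$. Some condition on $n$ is needed, because at $n=K$ the average toxicity is $\frac1K\sum_kp_k$, which can exceed $\theta+\zeta$.

### B. Necessity of the Horizon Condition

This part is not used in the proofs above. It shows that the condition $n\ge n_0$ cannot be dropped, and that $n_0$ must depend on the efficacies.

**Proposition 6.** *Let $K=3$. Fix a toxicity model satisfying Assumption 1 with $p_2<\theta<p_3$, and fix $\Delta$ and $\epsilon$. For every sufficiently large $n$, Algorithm 1 violates (2) when $\delta=1/n$ and $(q_1,q_2,q_3)=(\frac12-\frac1{\log n},\frac12,0)$.*

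*Proof.* We use the bound $\mathrm{kl}(x,z)\le(x-z)^2/(z(1-z))$, which follows from $\log u\le u-1$. We also use Wald's identities [12]: if a random walk $V_s$ starts at $0$ and has steps of mean $\mu$ and finite variance $v$, and $\tau$ is an integrable stopping time, then $\mathbb EV_\tau=\mu\,\mathbb E\tau$ and $\mathbb E(V_\tau-\mu\tau)^2=v\,\mathbb E\tau$.

Put $\ell=\log n$ and $J=\mathrm{kl}(q_1,\frac12)\in[2/\ell^2,4/\ell^2]$. Then $\Lambda=1/(\ell J)\ge\ell/4$, and the right side of (2) is $\Lambda\ell+O(\ell)$. It suffices to prove

$$R(n)\ge\Lambda\,(\ell+\log\ell-O(1)). \tag{6}$$

Let $N_k(t)$ count the uses of dose $k$ through round $t$. Put $y=\frac12+n^{-1/3}$, $m=\ell^3/80$ and $b=f(n/2)=\ell+\log\ell-O(1)$. Define

$$Z_s=s\,\mathrm{kl}(\hat q_{1,s},y),\qquad\tau=\min\{s\ge m:Z_s\ge b\}.$$

*Step 1: $N_1(n)\ge\tau$ with high probability.* Taking $h=1/(3\ell)$ in (3) gives $\mathbb E[n-N_2(n)]\le\ell R(n)=O(\ell^5)$. By the inequalities of Markov and Hoeffding, outside an event of probability $O(\ell^5/n)$ we have $N_2(n)\ge n/2+1$ and $\hat q_{2,s}\le\frac12+\frac12n^{-1/3}$ for all $s\in[n/2,n]$.

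In the last round $t$ that uses dose 2, (1) then gives

$$U_2(t)\le\tfrac12+\tfrac12n^{-1/3}+\sqrt{f(n)/n}<y .$$

Dose 1 is admissible whenever dose 2 is, so $U_1(t)<y$. Thus $Z_s>f(t)\ge b$ for $s=N_1(t-1)$.

If $Z_s\ge b$ for some $s<m$, then, since $y-q_1\le2/\ell$,

$$\ell\le Z_s\le5s(\hat q_{1,s}-y)^2\le10s(\hat q_{1,s}-q_1)^2+\ell/2 .$$

By Hoeffding's inequality and a union bound, this has probability at most $2me^{-\ell/10}$. Hence $\mathbb P[N_1(n)<\tau]=O(\ell^3n^{-1/10})$.

*Step 2: $\mathbb EN_1(n)\ge\mathbb E\tau-o(1)$.* For $s\ge2b\ell^2$, the event $\tau>s$ forces $|\hat q_{1,s}-y|<1/(2\ell)$ by (1), and so $\hat q_{1,s}-q_1>1/(2\ell)$. Its probability is at most $e^{-s/(2\ell^2)}$. Therefore $\mathbb E\tau^2=O(\ell^6)$, and the claim follows from Step 1 and the Cauchy–Schwarz inequality.

*Step 3: $J\,\mathbb E\tau\ge b-O(1)$.* The process $Z_s-s\,\mathrm{kl}(\hat q_{1,s},q_1)$ is the log-likelihood ratio of $q_1$ to $y$. It is a random walk with mean step $\mathrm{kl}(q_1,y)=J+O(n^{-1/3})$. Since $\tau\ge m$,

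$$\tau\,\mathrm{kl}(\hat q_{1,\tau},q_1)\le\frac{(\tau\hat q_{1,\tau}-\tau q_1)^2}{m\,q_1(1-q_1)} .$$

Wald's identities now give

$$b\le\mathbb EZ_\tau\le\big(\mathrm{kl}(q_1,y)+1/m\big)\,\mathbb E\tau=\big(1+O(1/\ell)\big)J\,\mathbb E\tau .$$

As $b=O(\ell)$, the claim follows. Finally, $R(n)\ge\mathbb EN_1(n)/\ell$, which proves (6). □

## References

[1] "Dose optimization via multi-armed bandits," unsigned manuscript.

[2] C. Shen, Z. Wang, S. S. Villar, and M. van der Schaar, "Learning for dose allocation in adaptive clinical trials with safety constraints," in *Proc. ICML*, 2020, arXiv:2006.05026.

[3] J. O'Quigley, M. Pepe, and L. Fisher, "Continual reassessment method: a practical design for phase 1 clinical trials in cancer," *Biometrics*, vol. 46, no. 1, pp. 33–48, 1990.

[4] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," in *Proc. COLT*, 2011, pp. 359–376.

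[5] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz, "Kullback–Leibler upper confidence bounds for optimal sequential allocation," *Ann. Statist.*, vol. 41, no. 3, pp. 1516–1541, 2013.

[6] J. Honda, "A note on KL-UCB+ policy for the stochastic bandit," 2019, arXiv:1903.07839.

[7] A. Maurer, "A note on the PAC Bayesian theorem," 2004, arXiv:cs/0411099.

[8] O.-A. Maillard, R. Munos, and G. Stoltz, "A finite-time analysis of multi-armed bandits problems with Kullback–Leibler divergences," in *Proc. COLT*, 2011, arXiv:1105.5820.

[9] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[10] O. Atan, C. Tekin, and M. van der Schaar, "Global bandits," 2015, arXiv:1503.08370.

[11] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[12] R. Durrett, *Probability: Theory and Examples*, 4th ed. Cambridge University Press, 2010, Sec. 4.1.
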